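# A Short Proof of the Local Convergence Theorem for Restarted Min-AM

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-AM, introduced by Wei, Bao, Liu and Yang, is a form of Anderson mixing that stores a single vector pair. Their main convergence theorem concerns the restarted method, started near a minimizer where the Hessian is positive definite and locally Lipschitz. If the mixing steps are uniformly contractive, the error within each restart cycle obeys the conjugate gradient bound up to a second-order term. We give a short, self-contained proof. For a strongly convex quadratic, the three corrections made by Min-AM are one and the same orthogonal projection, which yields the equivalence with conjugate gradients. For a general objective, we treat the Taylor remainders as fixed inputs and rescale each cycle to unit size. A single perturbation bound then replaces the fifteen coupled estimates of the original proof. The argument does not use one of the three restart conditions, and its constants do not depend on the dimension.

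## 1 Introduction

Anderson mixing (AM) [1] accelerates an iteration by extrapolating from stored differences of iterates and residuals. In large problems, storing these differences is expensive. For the optimization problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

with $f$ continuously differentiable, Wei, Bao, Liu and Yang [12] proposed Min-AM, which keeps only one pair of vectors. They showed that it reproduces the conjugate gradient (CG) iterates on strongly convex quadratics [12, Theorem 1]. Building on this, they proved that the restarted method with suitable mixing parameters retains the CG rate near a nondegenerate minimizer of a smooth function, up to a second-order term [12, Theorems 2 and 6].

Most of their proof is a comparison between the method applied to $f$ and the method applied to a quadratic model of $f$. It estimates every intermediate vector and coefficient separately. We show that no such separate estimates are needed. Our contributions are as follows.

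1. For strongly convex quadratics, we reduce Min-AM to a recurrence with one projector per step. The equivalence with CG follows from a one-paragraph induction (Theorem 1).
2. We prove the local convergence theorem with its original hypotheses and conclusions (Theorem 2). This includes the optimal-polynomial bound, the $(d+1)$-step quadratic convergence for cycles of full length, and the variant that assumes bounded gradient growth in place of contractive mixing. The comparison step uses only the scale invariance of the update and a lower bound on its denominators.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, the spectral norm or the absolute value, and $\Delta x_k=x_{k+1}-x_k$. For a scalar $\sigma$, let $\sigma^\dagger=1/\sigma$ if $\sigma\neq0$, and $0^\dagger=0$. For a symmetric positive definite (SPD) matrix $A$, let $\langle u,v\rangle_A=u^{\mathrm T}Av$, with norm $\|\cdot\|_A$ and orthogonality $\perp_A$. Define

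$$\mathcal K_n(A,v)=\operatorname{span}\{v,Av,\dots,A^{n-1}v\},\qquad E_n(v)=\min_{\deg\varphi\le n,\ \varphi(0)=1}\|\varphi(A)v\|_A,$$

where $\varphi$ ranges over real polynomials. Since $\varphi(A)$ commutes with $A^{1/2}$, we have $\|\varphi(A)v\|_A\le\|\varphi(A)\|\,\|v\|_A$.

## 2 Related work

CG is due to Hestenes and Stiefel [5], and the induction in Appendix A.2 is the classical CG argument written with projectors. Walker and Ni [11] established the connection between full-memory AM and Krylov subspace methods.

Comparing a restarted method with its run on a quadratic model is a classical strategy. It was used for nonlinear CG by Cohen [2] and Lenard [7], and for the cyclic Barzilai–Borwein method in [3]. It is also the strategy of [12], and we keep it. The sequel [13] applies it to restarted Type-I and Type-II AM. Ouyang, Liu and Milzarek [9] analyze restarted Type-II AM through GMRES on a perturbed linear system. For Min-AM itself, we know of no earlier proof other than that of [12].

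Our tools are elementary and familiar. Scaling arguments for windowed AM appear in the radial limits of De Sterck and He [4] and, for affine maps, in the work of Lerman and Zhang [8]. Propagating a perturbation one operation at a time is standard in forward error analysis [6]. What we add is the projector form of Min-AM and the reduction of the comparison step to these tools.

## 3 Methodology

We recall the two methods of [12] and state their theorems. The proofs are in Appendices A and B and use no result of [12].

### 3.1 The basic Min-AM

Let $r_k=-\nabla f(x_k)$, and let $\beta_k>0$ be the mixing parameters. Start from $x_0$ and $p_0=q_0=0$. With $\sigma_k=p_k^{\mathrm T}q_k$ and $\rho_k=\sigma_k^\dagger$, one iteration is

$$y_k=x_k-\Gamma_kp_k,\qquad s_k=r_k-\Gamma_kq_k,\qquad\text{where }\Gamma_k=\rho_k\,p_k^{\mathrm T}r_k, \tag{2a}$$

$$x_{k+1}=y_k+\beta_k\big(s_k-\rho_k(q_k^{\mathrm T}s_k)\,p_k\big), \tag{2b}$$

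$$p_{k+1}=\Delta x_k-\zeta_{k+1}p_k,\qquad q_{k+1}=\Delta r_k-\zeta_{k+1}q_k,\qquad\text{where }\zeta_{k+1}=\rho_k\,p_k^{\mathrm T}\Delta r_k. \tag{2c}$$

This is Algorithm 2 of [12], where $y_k$ and $s_k$ are called $x_k^{(1)}$ and $r_k^{(1)}$. Set

$$P_k=(p_1,\dots,p_k),\quad Q_k=(q_1,\dots,q_k),\quad X_k=(\Delta x_0,\dots,\Delta x_{k-1}),\quad R_k=(\Delta r_0,\dots,\Delta r_{k-1}).$$

**Theorem 1** ([12, Theorem 1 and Corollary 1]). *Apply (2) to $f(x)=\frac12x^{\mathrm T}Ax-b^{\mathrm T}x$, where $A$ is SPD, and let $x^*=A^{-1}b$. If $s_0,\dots,s_{k-1}$ are nonzero, then:*

*(i) the vectors $p_1,\dots,p_k$ are nonzero, $\operatorname{range}(P_k)=\operatorname{range}(X_k)=\mathcal K_k(A,r_0)$, and $\operatorname{range}(Q_k)=\operatorname{range}(R_k)=A\mathcal K_k(A,r_0)$;*

*(ii) $Q_k=-AP_k$, and $p_i\perp q_j$ for $1\le i\ne j\le k$;*

*(iii) $s_k=b-Ay_k\perp\mathcal K_k(A,r_0)$, and $y_k$ is the $k$-th CG iterate, that is, the minimizer of $\|x-x^*\|_A$ over $x_0+\mathcal K_k(A,r_0)$.*

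*Moreover, $s_k=0$ for some $k\le d$, and then $x_{k+1}=x^*$. For every $k\geq0$, with $\theta_k=\|I-\beta_kA\|$,*

$$\|x_{k+1}-x^*\|_A\le\theta_k\,E_k(x_0-x^*). \tag{3}$$

### 3.2 The restarted Min-AM

Fix an integer $m\ge1$ and constants $\tau\in(0,1)$ and $\eta>0$. The counter $m_k$ records the number of iterations since the last restart, with $m_0=0$. At iteration $k\ge1$, the method sets $m_k=m_{k-1}+1$, forms $p_k,q_k$ by (2c), and tests

$$m_k\le m, \tag{4a}$$

$$|\sigma_k|\ge\tau\,|\sigma_{k-m_k+1}|, \tag{4b}$$

$$\|r_k\|\le\eta\,\|r_{k-m_k}\|. \tag{4c}$$

If a test fails, it restarts by resetting $m_k=0$ and $p_k=q_k=0$. In either case it then performs (2a) and (2b). The iterations with a common value of $\ell=k-m_k$ form a *cycle*, whose *starting point* is $x_\ell$.

**Assumption 1.** The function $f$ is twice continuously differentiable near a stationary point $x^*$, and $A=\nabla^2f(x^*)$. There are positive constants $\hat\rho,\hat\kappa,\mu,L$ such that, on the ball $\mathcal B=\{x:\|x-x^*\|\le\hat\rho\}$,

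$$\mu I\preceq\nabla^2f(x)\preceq LI, \tag{5a}$$

$$\|\nabla f(x)-A(x-x^*)\|\le\tfrac12\hat\kappa\|x-x^*\|^2. \tag{5b}$$

These are the two inequalities on which the analysis in [12] rests. They hold whenever the Hessian is positive definite at the minimizer $x^*$ and Lipschitz near it.

**Theorem 2** ([12, Theorems 2 and 6, as established in Appendix C.1 there]). *Let Assumption 1 hold, and run the restarted Min-AM with $0<\beta\le\beta_j\le\beta'$ for all $j$. Put $\theta_j=\|I-\beta_jA\|$. Let $k\ge0$, and suppose that one of the following holds:*

*(a) $\theta_j\le\theta$ for all $j$, where $\theta<1$ is a constant;*

*(b) $\|\nabla f(x_j)\|\le\eta_0\|\nabla f(x_0)\|$ for $0\le j\le k$, where $\eta_0>0$ is a constant.*

*There are constants $C,\delta_0>0$ such that, if $\|x_0-x^*\|\le\delta_0$, then*

$$\|x_{k+1}-x^*\|_A\le\theta_k\,E_{m_k}(x_{k-m_k}-x^*)+C\hat\kappa\|x_{k-m_k}-x^*\|^2, \tag{6}$$

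*and consequently*

$$\|x_{k+1}-x^*\|_A\le2\theta_k\left(\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}\right)^{m_k}\|x_{k-m_k}-x^*\|_A+C\hat\kappa\|x_{k-m_k}-x^*\|^2. \tag{7}$$

*If $m_k=d$, the first term on the right of (6) vanishes. In case (a), $x_k\to x^*$.*

*The constant $C$ depends only on $m,\tau,\mu,L,\beta,\beta'$. The radius $\delta_0$ depends only on these, on $\hat\rho$ and $\hat\kappa$, and on $\theta$ or $\eta_0$.*

**Remark 1.** In case (a), the bounds on $\beta_j$ are not an extra hypothesis. The inequality $|1-\beta_j\lambda|\le\theta$ for an eigenvalue $\lambda\in[\mu,L]$ of $A$ gives $(1-\theta)/L\le\beta_j\le(1+\theta)/\mu$.

**Remark 2.** The proof never uses (4c), so Theorem 2 remains true when this test is removed from the algorithm. The proof in [12] uses (4c) to bound the iterates within a cycle.

### 3.3 Comparison with the original proof

The comparison lemma of [12] proves fifteen estimates by simultaneous induction and occupies displays (67)–(111) of that paper. Each of the three coefficients of the method has its own quotient analysis, with a separate case for a zero numerator.

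Two observations remove this work. First, the Taylor remainders along the computed trajectory can be regarded as given vectors. A cycle then becomes a fixed finite sequence of arithmetic operations in which $f$ no longer appears. Second, this sequence is homogeneous, so the initial error can be taken to have norm one. Vectors, coefficients and inner products, which scale with different powers of the initial error, then all satisfy the same bound, (12) below. It suffices to check that bound for one sum, one product and one reciprocal.

## 4 Conclusion

Under the hypotheses of Theorem 2, the local behaviour of restarted Min-AM follows from two facts. On the quadratic model the method is CG, and a cycle whose denominators are bounded below is stable under small errors in the residuals. Condition (4a) bounds the number of operations in a cycle, and condition (4b) bounds the denominators.

## A Details of the basic Min-AM

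### A.1 Derivation of the projector form

Translate so that $x^*=0$. Then $r_k=-Ax_k$, and (2c) gives $q_k=-Ap_k$ by induction. Hence $\rho_k=-(\|p_k\|_A^2)^\dagger$, and

$$\Pi_kv:=v+\rho_k\langle p_k,v\rangle_A\,p_k$$

is the $A$-orthogonal projector onto $\{v:v\perp_Ap_k\}$. It is the identity if $p_k=0$. The formulas (2) become

$$y_k=\Pi_kx_k,\qquad s_k=-Ay_k,\qquad x_{k+1}=\Pi_k(I-\beta_kA)y_k,\qquad p_{k+1}=\Pi_k(x_{k+1}-x_k). \tag{8}$$

Since $\Pi_k$ fixes $x_{k+1}$, the last formula says that $p_{k+1}=x_{k+1}-y_k$. Using $\Pi_ky_k=y_k$ and $\Pi_{k+1}p_{k+1}=0$, we obtain

$$p_{k+1}=-\beta_k\Pi_kAy_k,\qquad y_{k+1}=\Pi_{k+1}y_k. \tag{9}$$

### A.2 Proof of Theorem 1

Write $\mathcal K_k=\mathcal K_k(A,r_0)=\operatorname{span}\{Ax_0,\dots,A^kx_0\}$, with $\mathcal K_0=\mathcal K_{-1}=\{0\}$. Note that $s_j=0$ if and only if $y_j=0$. We claim that if $y_0,\dots,y_{k-1}$ are nonzero, then

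$$p_1,\dots,p_k\text{ is an }A\text{-orthogonal basis of }\mathcal K_k,\qquad y_k\in x_0+\mathcal K_k,\qquad y_k\perp_A\mathcal K_k. \tag{10}$$

This is trivial for $k=0$. Assume (10) and $y_k\ne0$. By (9), $p_{k+1}$ is a linear combination of $Ay_k$ and $p_k$. Both vectors lie in $\mathcal K_{k+1}$ and are $A$-orthogonal to $\mathcal K_{k-1}$; for the first, use $\langle Ay_k,v\rangle_A=\langle y_k,Av\rangle_A$ and $A\mathcal K_{k-1}\subseteq\mathcal K_k$. Also $p_{k+1}\perp_Ap_k$, so $p_{k+1}\perp_A\mathcal K_k$. Moreover,

$$\langle p_{k+1},y_k\rangle_A=-\beta_k\langle Ay_k,\Pi_ky_k\rangle_A=-\beta_k\|Ay_k\|^2\neq0,$$

so $p_{k+1}\ne0$. As $\dim\mathcal K_{k+1}\le k+1$, the vectors $p_1,\dots,p_{k+1}$ form an $A$-orthogonal basis of $\mathcal K_{k+1}$. Finally, $y_{k+1}=\Pi_{k+1}y_k$ is $A$-orthogonal to $p_{k+1}$ and differs from $y_k$ by a multiple of $p_{k+1}$. It therefore lies in $x_0+\mathcal K_{k+1}$ and is $A$-orthogonal to $\mathcal K_{k+1}$. This proves (10).

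By (2c), $X_k$ and $P_k$ have the same range. Together with $Q_k=-AP_k$ and $R_k=-AX_k$, (10) now gives (i)–(iii).

Since $\mathbb R^d$ cannot contain $d+1$ independent vectors, there is a first index $t\le d$ with $y_t=0$. By (8) and (9), $y_k=x_{k+1}=0$ for all $k\ge t$, and (3) is then trivial. For $k<t$, property (iii) gives $\|y_k\|_A=E_k(x_0)$, because $x_0+\mathcal K_k=\{\varphi(A)x_0:\deg\varphi\le k,\ \varphi(0)=1\}$. The projector $\Pi_k$ does not increase the $A$-norm, so (8) yields $\|x_{k+1}\|_A\le\theta_k\|y_k\|_A$, which is (3). ∎

**Remark 3.** The equivalence with full-memory Type-I AM follows as in [11]. That method finds the point of $x_0+\mathcal V_k$ whose residual is orthogonal to $\mathcal V_k$, the span of its previous steps, and adds $\beta_k$ times this residual. If $\mathcal V_k=\mathcal K_k$, the point is $y_k$ by (iii). If also $s_k\neq0$, then $\mathcal V_{k+1}=\mathcal K_k+\operatorname{span}\{s_k\}=\mathcal K_{k+1}$, since $s_k\in\mathcal K_{k+1}$ and $s_k\perp\mathcal K_k$. By induction, the projected iterates of the two methods agree until the solution is reached.

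## B Details of the restarted Min-AM

Throughout this appendix, we translate so that $x^*=0$.

### B.1 Stability under errors in the residuals

**Definition 1.** Fix $x_0$, mixing parameters $\beta_0,\dots,\beta_n$, and arbitrary vectors $e_0,\dots,e_n$. *Process I* is the recurrence (2), started from $x_0$ and $p_0=q_0=0$, with $r_j=-Ax_j+e_j$. *Process II* is the same recurrence with every $e_j$ replaced by $0$. Its quantities carry a hat.

Thus Process II is the basic Min-AM applied to $\frac12x^{\mathrm T}Ax$.

**Lemma 1.** *Let $\|A\|\le L$, $0<\beta_j\le\beta'$ and $c>0$. There is a constant $C_0\ge1$, depending only on $m,L,\beta',c$, with the following property. If $n\le m$, $x_0\ne0$, and*

$$|\sigma_j|\ge c\|x_0\|^2\quad(1\le j\le n),\qquad \|e_j\|\le\varepsilon\le\|x_0\|/C_0\quad(0\le j\le n), \tag{11}$$

*then $\|x_{n+1}-\hat x_{n+1}\|\le C_0\varepsilon$.*

*Proof.* Multiplying $x_0$ and all the $e_j$ by $t>0$ multiplies every vector of both processes by $t$, and every $\sigma_j$ and $\hat\sigma_j$ by $t^2$. Rescaling $\varepsilon$ as well, we may assume $\|x_0\|=1$.

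The inputs of Process I are $x_0$, $A$, the $\beta_j$, the $e_j$, and the zeros $p_0,q_0,\rho_0$. From these, (2) produces $x_{n+1}$ by at most $N$ operations, where $N$ depends only on $m$ (one can take $N=24(m+1)$). Each operation is a sum or difference, a product, or the inversion of one of $\sigma_1,\dots,\sigma_n$. A product means multiplication by a scalar, multiplication by $A$, or an inner product, so it is bilinear and satisfies $\|uv\|\le\|u\|\|v\|$.

Set $M_0=\max\{3,L,\beta',2/c\}$ and $C_0=M_0^{3^N}$. With $M=M_0$, every input $z$ satisfies

$$\|z\|\le M,\qquad\|z-\hat z\|\le M\varepsilon. \tag{12}$$

Suppose that all quantities obtained so far satisfy (12), where $M\geq M_0$ and $M^3\le C_0$. Then $M^2\varepsilon\le1$, and in particular $\|\hat z\|\le2M$. We check that the next quantity satisfies (12) with $M^3$ in place of $M$.

- *Sum or difference.* The two bounds are $2M$ and $2M\varepsilon$.
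- *Product.* We have $\|uv\|\le M^2$ and
$$\|uv-\hat u\hat v\|\le\|u-\hat u\|\|v\|+\|\hat u\|\|v-\hat v\|\le3M^2\varepsilon.$$
- *Inversion.* We have $|\sigma_j|\ge c\ge2/M$, so $|\hat\sigma_j|\ge2/M-M\varepsilon\ge1/M$. Both numbers are nonzero, $|\rho_j|\le M$, and
$$|\rho_j-\hat\rho_j|=\frac{|\sigma_j-\hat\sigma_j|}{|\sigma_j\hat\sigma_j|}\le M^3\varepsilon.$$

After at most $N$ operations, (12) holds for $z=x_{n+1}$ with $M=C_0$. ∎

### B.2 Proof of Theorem 2

Let $C_0$ be the constant of Lemma 1 for $c=\tau\beta^2\mu^3$. Define

$$\Lambda=1+(1+\beta'L)\sqrt{L/\mu},\qquad C_1=\tfrac12C_0\Lambda^2,\qquad C=\sqrt L\,C_1,$$

and choose $\delta>0$ with $\Lambda\delta\le\hat\rho$ and $C_1\hat\kappa\delta\le1$. We first treat a single cycle, for which neither (a) nor (b) is needed.

**Lemma 2.** *Let Assumption 1 hold and $\beta\le\beta_j\le\beta'$. If a cycle starts at $x_\ell$ with $\|x_\ell\|\le\delta$, then every iteration $k$ of this cycle satisfies (6) and $\|x_{k+1}\|\le\Lambda\|x_\ell\|$.*

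*Proof.* Shift the indices so that $\ell=0$. If $x_0=0$, all iterates are zero, so assume $x_0\neq0$. We use induction on $k$, noting that $k\le m$ by (4a).

Suppose that $\|x_j\|\le\Lambda\|x_0\|$ for $0\le j\le k$, which is true for $k=0$. These points lie in $\mathcal B$. Up to $x_{k+1}$, the cycle is exactly Process I with $e_j=Ax_j-\nabla f(x_j)$. By (5b),

$$\|e_j\|\le\varepsilon:=\tfrac12\hat\kappa\Lambda^2\|x_0\|^2,\qquad\text{and}\qquad C_0\varepsilon=C_1\hat\kappa\|x_0\|^2\le\|x_0\|.$$

If $k\ge1$, then $x_1=x_0-\beta_0\nabla f(x_0)$ lies in $\mathcal B$, and (5a) gives

$$-\sigma_1=(x_1-x_0)^{\mathrm T}\big(\nabla f(x_1)-\nabla f(x_0)\big)\ge\mu\beta_0^2\|\nabla f(x_0)\|^2\ge\beta^2\mu^3\|x_0\|^2.$$

By (4b), $|\sigma_j|\ge c\|x_0\|^2$ for $1\le j\le k$. Thus (11) holds with $n=k$. Lemma 1 and (3) give

$$\|x_{k+1}-\hat x_{k+1}\|\le C_1\hat\kappa\|x_0\|^2\le\|x_0\|,\qquad\|\hat x_{k+1}\|_A\le\theta_kE_k(x_0).$$

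Since $\sqrt\mu\|v\|\le\|v\|_A\le\sqrt L\|v\|$, the triangle inequality yields (6). Using $E_k(x_0)\le\|x_0\|_A$ and $\theta_k\le1+\beta'L$, it also yields

$$\|x_{k+1}\|\le\|x_0\|+(1+\beta'L)\sqrt{L/\mu}\,\|x_0\|=\Lambda\|x_0\|,$$

which completes the induction. ∎

*Proof of Theorem 2.* By Lemma 2, (6) holds once we know that $\|x_{k-m_k}\|\le\delta$. We show this by induction over the cycles.

*Case (a).* Decrease $\delta$ so that $C\hat\kappa\delta\le\frac12(1-\theta)\sqrt\mu$. In a cycle with $\|x_\ell\|\le\delta$, every iteration $j$ satisfies (6), and hence

$$\|x_{j+1}\|_A\le\theta\|x_\ell\|_A+C\hat\kappa\delta\|x_\ell\|\le\tfrac{1+\theta}2\|x_\ell\|_A. \tag{13}$$

Take $\delta_0=\delta\sqrt{\mu/L}$. Then $x_0$ lies in the ellipsoid $\{x:\|x\|_A\le\sqrt\mu\,\delta\}$, which is contained in the ball of radius $\delta$. By (13), every later starting point lies in this ellipsoid too. Each cycle has at most $m+1$ iterations, so (13) also shows that $x_k\to0$.

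*Case (b).* Take $\delta_0=\delta\min\{1,\mu/(\eta_0L)\}$. Let $x_\ell$ and $x_{\ell'}$ be consecutive starting points with $\|x_\ell\|\le\delta$ and $\ell<\ell'\le k$. Lemma 2, applied at iteration $\ell'-1$, shows that $x_{\ell'}\in\mathcal B$. Hence (5a) gives

$$\mu\|x_{\ell'}\|\le\|\nabla f(x_{\ell'})\|\le\eta_0\|\nabla f(x_0)\|\le\eta_0L\|x_0\|\le\mu\delta.$$

This proves (6) in both cases.

The remaining assertions follow from the usual choices of polynomial [10, Section 6.11.3]. Let $\gamma=(\sqrt{L/\mu}-1)/(\sqrt{L/\mu}+1)$, and let $T_n$ be the Chebyshev polynomial of degree $n$. If $L>\mu$, take

$$\varphi(\lambda)=T_n\!\left(\frac{L+\mu-2\lambda}{L-\mu}\right)\Big/\;T_n\!\left(\frac{L+\mu}{L-\mu}\right).$$

The numerator has modulus at most $1$ on $[\mu,L]$, and the denominator equals $(\gamma^n+\gamma^{-n})/2$. If $L=\mu$, take $\varphi(\lambda)=(1-\lambda/L)^n$ and read $0^0$ as $1$. In both cases $E_n(v)\le2\gamma^n\|v\|_A$, which gives (7). Finally, $\varphi(\lambda)=\det(I-\lambda A^{-1})$ has degree $d$, with $\varphi(0)=1$ and $\varphi(A)=0$. Hence $E_d\equiv0$. ∎

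## C Limitations

Like the original theorem, Theorem 2 is local and assumes exact arithmetic. The constant $C$, which [12] leaves unspecified, is explicit here, but it grows very rapidly with $m$ and is not a practical estimate. We do not treat the separate results of [12] on eigenvalue estimation and on the stochastic method.
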